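# Learning Curve Bounds Beyond the Annealed Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Haussler, Kearns, Seung and Tishby bounded the error of every consistent hypothesis by the rightmost crossing of an entropy function and the annealed energy. In this paper we derive a stronger bound from the same entropy function. It holds for all but an exponentially small fraction of the targets in any finite class, and for all targets in a symmetric class. We also show that a single learning algorithm beats the annealed bound on every target, whenever that bound lies strictly between $0$ and $1/2$.

We work out several examples, and give matching lower bounds for two families of entropy functions.

## 1 Introduction

Suppose that a finite class has at most $e^{ts(\epsilon)}$ functions at each generalization error $\epsilon$, and that the number of error levels is subexponential in $t$. The main theorem of Haussler, Kearns, Seung and Tishby [4, Theorem 4] says that as $t\to\infty$, with high probability every function consistent with $\alpha t$ random examples has error at most $\epsilon^*(\alpha)+o(1)$, where
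$$\epsilon^*(\alpha)=\sup\{\epsilon:\ s(\epsilon)\ge\alpha u(\epsilon)\},\qquad u(\epsilon)=-\log(1-\epsilon).$$
We call this the *annealed bound*. Their lower bound [4, Theorem 5] has $\epsilon\log4$ in place of $u(\epsilon)$. (Our logarithms are natural; in bits this is their $2\epsilon$.)

Later refinements have used more information about the problem. Error shells have been combined with VC theory [6] and estimated from data [7]. Niles-Weed and Zadik [10] sharpen the union bound using the probabilities of agreement on each label. Coding theory has sharper bounds when the inputs are uniform on $O(t)$ points [13, 17], as well as bounds in the reverse direction, from erasure decoding to weight distributions [15]. For perceptrons with Gaussian inputs, exact free energies are now known [1, 12, 2]. To our knowledge, however, the annealed bound has remained the best guarantee for all consistent hypotheses that uses $s$ alone.

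Here we show that $s$ alone implies more. There are two ideas. The first is to weight the union bound by how surprising each label was to a Bayesian learner. Weighted union bounds are classical [16]; our weights change as learning proceeds. The second is to apply this bound twice, exchanging the target with a hypothesis drawn from the posterior. This exchange is the Nishimori symmetry [11]. Our weights are chosen so that, when the two bounds are added, the unknown shape of the disagreement region cancels.

The outcome is a new energy. An example that arrives when the Gibbs learner has error $\gamma$ charges the shell at error $\epsilon$ the amount
$$\Phi(\gamma,\epsilon)=-2\gamma\log\left(1-\frac{\min(\gamma,\epsilon)}{2\gamma}\right),\qquad\Phi(0,\epsilon)=0.\tag{1}$$
For $\epsilon\le1/2$ we have $\Phi(1/2,\epsilon)=u(\epsilon)$ and $\Phi(\epsilon,\epsilon)=\epsilon\log4$. Thus the two energies of [4] are the extreme values of one function, and the annealed value applies only while the learner is still guessing at random. The part $\gamma\le\epsilon$ of (1) is the information gain inequality of Haussler, Kearns and Schapire [3], summed as in the area theorems of coding theory [8]. The part $\gamma>\epsilon$ is new, and it is what lowers the threshold for perfect generalization.

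The paper has three goals. First, we strengthen the conclusion of [4, Theorem 4] for all consistent algorithms, outside an exponentially small set of targets (Theorem 4). Some exceptional set is unavoidable. Second, we give one algorithm that has no exceptional targets and need not know $s$ (Theorem 5). Third, we close the gap between upper and lower bounds for two families of entropy functions (Theorems 9 and 10). We treat only finite classes and realizable targets, and we do not claim optimality for every $s$.

## 2 The Case of a Random Target

Let $\mathcal F_N$ be finite classes of boolean functions, with input distributions $D_N$. Let $t=t(N)\to\infty$, and let the sample size satisfy $m/t\to\alpha\in(0,\infty)$. By merging inputs that no function distinguishes, we may take each input space to be finite. We write $\mathbf E_x$ for the average over a fresh input, $d(f,h)=\mathbf{Pr}_x[f(x)\ne h(x)]$, and $B_f(\epsilon)=\{h:d(f,h)\le\epsilon\}$. The first $n$ labeled examples form $S_n$, and the functions consistent with them form the version space $VS(S_n)$.

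Fix a continuous $s:[0,1]\to[0,\infty)$ and numbers $r(N)=e^{o(t)}$. The targets that *obey* $s$ are
$$\mathcal T_N=\Big\{f\in\mathcal F_N:\ \sum_{h\in\mathcal F_N}e^{-ts(d(f,h))}\le r(N)\Big\}.\tag{2}$$
The hypothesis of [4] is that the target has at most $r(N)$ error shells, the shell at $\epsilon$ having size at most $e^{ts(\epsilon)}$. This implies $f\in\mathcal T_N$. The annealed bound holds uniformly on $\mathcal T_N$, since the expected number of consistent functions outside $B_f(\epsilon^*+\tau)$ is at most
$$r(N)\sup_{\epsilon\ge\epsilon^*+\tau}e^{ts(\epsilon)-mu(\epsilon)}\to0.$$

Throughout this section the target $f$ is drawn from an arbitrary prior on $\mathcal F_N$. Let $\pi_n$ be the posterior given $S_n$, and put
$$M_n(x)=\pi_n\{h:h(x)=1\},\qquad\gamma_n=2\,\mathbf E_x[M_n(1-M_n)],\qquad\Lambda_n(h)=-\log\pi_n(h).$$
A *Gibbs hypothesis at time $n$* is a function $g$ whose conditional law, given $f$ and all the examples, is $\pi_n$. The triples $(S_n,f,g)$ and $(S_n,g,f)$ have the same law, and $\mathbf E[d(f,g)\mid S_n]=\gamma_n\le1/2$.

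### 2.1 Relating the Gibbs error to its mean

We first show that $d(f,g)$ is close to $\gamma_n$ at most times. This is the pinning argument of Montanari [9] and of Raghavendra and Tan [14].

Let $C_n(x,y)$ be the covariance of $f(x)$ and $f(y)$ under $\pi_n$, and let $\kappa_n=(\mathbf E\,\mathbf E_{x,y}C_n^2)^{1/2}$. If the next input is $x$, then
$$M_{n+1}(y)-M_n(y)=\frac{C_n(x,y)}{C_n(x,x)}\,(f(x)-M_n(x)),$$
read as zero if $C_n(x,x)=0$. This increment has conditional second moment at least $4C_n(x,y)^2$. A martingale in $[0,1]$ has variance at most $1/4$, so $\sum_n\kappa_n^2\le1/16$.

Now put $b=1-2M_n$. Since $2d(f,g)=1-\mathbf E_x[(1-2f)(1-2g)]$,
$$\mathbf{Var}(d(f,g)\mid S_n)=\tfrac14\mathbf E_{x,y}\big[(b(x)b(y)+4C_n(x,y))^2-(b(x)b(y))^2\big]\le2\,\mathbf E_{x,y}|C_n|,$$
because both squared quantities lie in $[-1,1]$.

Finally, for $m\ge n$, concavity gives $\gamma_m-\gamma_n\le2\mathbf E_x[b\,(M_m-M_n)]$. The right side is the conditional expectation given $S_m$ of $2\mathbf E_x[b\,(f-M_n)]$, whose second moment is at most $4\kappa_n$. We have proved the following.

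**Lemma 1** *We have $\sum_n\kappa_n^2\le1/16$. If $g$ is a Gibbs hypothesis at time $n\le m$, then*
$$\mathbf E(d(f,g)-\gamma_n)^2\le2\kappa_n,\qquad\mathbf E(\gamma_m-\gamma_n)_+^2\le4\kappa_n.$$

### 2.2 A weighted union bound

Fix times $n=n(N)\le m$ with $\kappa_n\to0$, and let $g$ be a Gibbs hypothesis at time $n$. In this subsection, $o(t)$ denotes a quantity whose ratio to $t$ tends to zero in probability.

Let $q_i^h(x)=|M_i(x)-h(x)|$, and let $Q_i=q_i^f(x_{i+1})$. Thus $Q_i$ is the posterior mass eliminated by example $i+1$, and is a function of $S_{i+1}$. Given $S_i$ and $x_{i+1}=x$, it equals $M_i(x)$ with probability $1-M_i(x)$, and $1-M_i(x)$ otherwise. Hence, if $\varphi(0)=0$ and $\varphi(q)/q$ is convex,
$$\mathbf E[\varphi(Q_i)\mid S_i]=\mathbf E_x\Big[M_i(1-M_i)\Big(\frac{\varphi(M_i)}{M_i}+\frac{\varphi(1-M_i)}{1-M_i}\Big)\Big]\ge2\gamma_i\,\varphi(1/2).\tag{3}$$
We use three choices of $\varphi$:

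- $\varphi(q)=q$, for which (3) is an equality;
- $\varphi(q)=u(q)$, for which $\varphi(q)/q=\int_0^1(1-vq)^{-1}dv$;
- $\varphi(q)=\log(1+2\theta q)$ with $\theta\in[0,1]$, for which $\varphi(q)/q=\int_0^{2\theta}(1+vq)^{-1}dv$.

In each case $\mathbf E\varphi(Q_i)^2$ is bounded by an absolute constant. For $u$, this is because $p\log^2p$ is bounded on $[0,1]$. By orthogonality of martingale increments, a sum of at most $m$ such terms differs from the sum of their conditional means by $o(t)$.

Let $\theta_i\in[0,1]$ be a function of $S_i$, to be chosen below. For $f,h\in VS(S_n)$ define
$$L(f,h)=\sum_{i<n}\big[\log(1+2\theta_iQ_i)-Y_i(f,h)\big],$$
$$Y_i(f,h)=2\theta_i\mathbf E_xq_i^f-\mathbf E_x\big[(1+2\theta_iq_i^f)\,\mathbf 1\{f(x)\ne h(x)\}\big].$$
For fixed $h$, given $f$ and $S_i$, the factor
$$(1+2\theta_iQ_i)\,\mathbf 1\{h(x_{i+1})=f(x_{i+1})\}$$
has mean $1+Y_i(f,h)\le e^{Y_i(f,h)}$. Taking successive conditional expectations gives
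$$\mathbf E\big[\mathbf 1\{h\in VS(S_n)\}\,e^{L(f,h)}\bigm|f\big]\le1.$$
Multiply by $e^{-ts(d(f,h))}$ and sum over $h$. Since $g=h$ with conditional probability $e^{-\Lambda_n(h)}$, Equation (2) yields
$$\mathbf E\big[\mathbf 1\{f\in\mathcal T_N\}\,e^{L(f,g)+\Lambda_n(g)-ts(d(f,g))}\big]\le r(N).\tag{4}$$
The same holds with $f$ and $g$ exchanged.

Let $A(f)=\{h\in\mathcal T_N:\pi_n(h)\le\pi_n(f)\}$, and let $\mathcal A$ be the event that $f\in\mathcal T_N$ and $g\in A(f)$. On $\mathcal A$ we have $\Lambda_n(g)\ge\Lambda_n(f)$. Apply Markov's inequality to both forms of (4) and average. Writing $d=d(f,g)$, we find that on $\mathcal A$,
$$\Lambda_n(f)+\tfrac12\big[L(f,g)+L(g,f)\big]\le ts(d)+o(t).\tag{5}$$

Wherever $f(x)\ne g(x)$, we have $q_i^f(x)+q_i^g(x)=1$. This is the cancellation mentioned in the introduction, and it gives
$$\tfrac12\big[L(f,g)+L(g,f)\big]=\sum_{i<n}\big[\log(1+2\theta_iQ_i)-\theta_i\mathbf E_x(q_i^f+q_i^g)+(1+\theta_i)d\big].$$
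The variable $Q_i$ has conditional mean $\mathbf E_xq_i^f$ given $(f,S_i)$, and conditional mean $\gamma_i$ given $S_i$. So both $\sum\theta_i\mathbf E_xq_i^f$ and $\sum\theta_i\gamma_i$ are within $o(t)$ of $\sum\theta_iQ_i$. By symmetry, so is $\sum\theta_i\mathbf E_xq_i^g$. Using (3) for the logarithms, we conclude that on $\mathcal A$,
$$\Lambda_n(f)+\sum_{i<n}\big[2\gamma_i(\log(1+\theta_i)-\theta_i)+(1+\theta_i)d\big]\le ts(d)+o(t).\tag{6}$$

Now fix $\epsilon\in[0,1/2]$. Choose $\theta_i=\epsilon/(2\gamma_i-\epsilon)$ if $\gamma_i>\epsilon$, and $\theta_i=1$ otherwise. With $\epsilon$ in place of $d$, the summand in (6) equals $\Phi(\gamma_i,\epsilon)$ in the first case, and $\Phi(\gamma_i,\epsilon)+2(\epsilon-\gamma_i)$ in the second. For the later examples, (3) gives
$$\Lambda_n(f)-\Lambda_m(f)=\sum_{i=n}^{m-1}u(Q_i)\ge\sum_{i=n}^{m-1}\gamma_i\log4-o(t),\tag{7}$$
and $\gamma_i\log4\ge\Phi(\gamma_i,\epsilon)$. Therefore, on $\mathcal A$,
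$$\Lambda_m(f)+\sum_{i<m}\Phi(\gamma_i,\epsilon)\le ts(d)+2m|d-\epsilon|+o(t).\tag{8}$$

For $\eta>0$, let $E_n$ be the event that $f\in\mathcal T_N$ and
$$\Lambda_m(f)+\sum_{i<m}\Phi(\gamma_i,\gamma_n)>t\,(s(\gamma_n)+\eta).$$
Inequality (8) holds simultaneously for all $\epsilon$ in any fixed finite grid. Take a sufficiently fine grid, and use its point nearest to $\gamma_n$. The functions $s$ and $\Phi$ are uniformly continuous on the ranges involved, and $d-\gamma_n\to0$ in probability by Lemma 1. Hence $\mathbf{Pr}[E_n\cap\mathcal A]\to0$.

It remains to remove $\mathcal A$. Given $S_n$ and $\zeta>0$, consider the functions $f'\in\mathcal T_N$ with $\pi_n(A(f'))<\zeta$. They all lie in $A(f_0)$, where $f_0$ is the most probable among them, so their total posterior mass is below $\zeta$. Since $E_n$ is determined by $f$ and $S_m$,
$$\mathbf{Pr}[E_n]\le\zeta+\zeta^{-1}\mathbf E\big[\mathbf 1_{E_n}\pi_n(A(f))\big]=\zeta+\zeta^{-1}\mathbf{Pr}[E_n\cap\mathcal A].$$
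Letting $N\to\infty$ and then $\zeta\to0$ proves our basic estimate.

**Lemma 2** *For every $\eta>0$ and every sequence $n\le m$ with $\kappa_n\to0$, we have $\mathbf{Pr}[E_n]\to0$.*

### 2.3 Passing to the thermodynamic limit

Lemma 2 says that entropy must cover the accumulated energy at every error level where the learner spends time. We record the time spent at each level by a measure.

Let $\rho$ be a measure of mass $\alpha$ on $[0,1/2]$, and let $z\ge0$. Call $(\rho,z)$ an *admissible pair of mass $\alpha$* if
$$z+\int\Phi(\gamma,\epsilon)\,\rho(d\gamma)\le s(\epsilon)\qquad\text{for every }\epsilon\in\operatorname{supp}\rho.\tag{9}$$
Its *final error* is $\min\operatorname{supp}\rho$. Condition (9) is equivalent to the vanishing of
$$\Psi(\rho,z)=\int\Big(z+\int\Phi(\gamma,\epsilon)\rho(d\gamma)-s(\epsilon)\Big)_+\rho(d\epsilon),$$
which is jointly continuous in $\rho$ (weakly), $z$, and $s$ (uniformly). So the admissible pairs of mass $\alpha$ form a compact set, which contains $(\alpha\delta_0,0)$. The final error is upper semicontinuous. We may therefore define, over these pairs,
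$$\epsilon_G(\alpha)=\text{the largest final error},\qquad s_V(\alpha)=\text{the largest }z.$$
Both depend only on $s$ and $\alpha$.

Put $\rho_N=t^{-1}\sum_{n<m}\delta_{\gamma_n}$ and $z_N=\Lambda_m(f)/t$. At most $\sqrt m/16$ indices have $\kappa_n>m^{-1/4}$. Lemma 2 holds uniformly over the remaining indices, since it holds along every sequence of them. So for each $\eta$, the expected fraction of times $n<m$ at which $E_n$ occurs tends to zero.

Combining this with the last inequality of Lemma 1, we obtain $\eta_N\to0$ such that, outside an event of vanishing probability, $f\in\mathcal T_N$ implies
$$z_N\le1+\max s,\qquad\Psi(\rho_N,z_N)\le\eta_N,\qquad\int(\gamma_m-\gamma)_+\,\rho_N(d\gamma)\le\eta_N.$$
Along any sequence of outcomes satisfying these inequalities, each limit point $(\rho,z,y)$ of $(\rho_N,z_N,\gamma_m)$ has $(\rho,z)$ admissible and $y\le\min\operatorname{supp}\rho$. Compactness now gives the following theorem.

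**Theorem 3** *For any sequence of priors and any $\tau>0$,*
$$\mathbf{Pr}\big[f\in\mathcal T_N,\ \gamma_m>\epsilon_G(\alpha)+\tau\big]\to0,\qquad\mathbf{Pr}\big[f\in\mathcal T_N,\ \Lambda_m(f)>t(s_V(\alpha)+\tau)\big]\to0.$$

## 3 The Case of a Fixed Target

### 3.1 A bound for all consistent algorithms

For a uniform prior, $\Lambda_n(f)=\log|VS(S_n)|$. This suggests shrinking the version space with the first $at$ examples, and applying the cardinality bound to the rest. Define
$$\epsilon_V(\alpha)=\inf_{0<a<\alpha}\Big[1-\exp\Big(-\frac{s_V(a)}{\alpha-a}\Big)\Big].\tag{10}$$

Fix $\tau,\delta>0$, where we may assume $\epsilon_V+\tau<1$. Let $\mathcal E_N$ consist of the $f\in\mathcal T_N$ with
$$\mathbf{Pr}[VS(S_m)\not\subseteq B_f(\epsilon_V+\tau)]>\delta.$$
Suppose that $|\mathcal E_N|\ge e^{-o(t)}|\mathcal F_N|$ along a subsequence. Choose $a\in(0,\alpha)$ and $\eta>0$ with
$$s_V(a)+2\eta<(\alpha-a)\,u(\epsilon_V+\tau).$$
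Let $n=\lfloor at\rfloor$, and draw $f$ uniformly from $\mathcal E_N$. By Theorem 3, with probability tending to one,
$$|VS(S_n)\cap\mathcal E_N|\le e^{t(s_V(a)+\eta)}.$$

For fixed inputs, the possible version spaces partition $\mathcal F_N$. The cells in which $\mathcal E_N$ has density below $e^{-\eta t}$ together contain at most $e^{-\eta t}|\mathcal F_N|=o(|\mathcal E_N|)$ of its members. Hence $|VS(S_n)|\le e^{t(s_V(a)+2\eta)}$ with probability tending to one.

A function outside $B_f(\epsilon_V+\tau)$ survives the remaining examples with probability at most $e^{-(m-n)u(\epsilon_V+\tau)}$. By the union bound, the failure probability averaged over $\mathcal E_N$ tends to zero. This contradicts the definition of $\mathcal E_N$. Including the annealed bound, we arrive at our main theorem.

**Theorem 4** *For all $\tau,\delta>0$ there is $c>0$ such that, for all large $N$,*
$$\mathbf{Pr}\Big[VS(S_m)\subseteq B_f\big(\min\{\epsilon^*(\alpha),\epsilon_V(\alpha)\}+\tau\big)\Big]\ge1-\delta$$
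*for every $f\in\mathcal T_N$ outside a set of at most $e^{-ct}|\mathcal F_N|$ targets. In particular, if all targets obey $s$ and are equivalent under symmetries of $(\mathcal F_N,D_N)$, there are no exceptions.*

An elementary example shows that exceptions must be allowed in general. Let the input consist of $\lfloor e^{ts(\epsilon)}\rfloor$ independent bits of mean $\epsilon$. Let the class consist of the coordinate functions and the target $f=0$. The coordinates survive independently, so with high probability one of them survives whenever $s(\epsilon)>\alpha u(\epsilon)$. Theorem 4 shows that when $\epsilon>\epsilon_V(\alpha)$, such targets are exponentially rare in every class.

### 3.2 One algorithm for all targets

A suitable algorithm handles the exceptional targets too. Fix a sequence $s_1,s_2,\ldots$ that is dense among the nonnegative continuous functions on $[0,1]$. Let $\mathcal T^j$ be the set (2) for $s_j$, with $t=m$ and $r=1$. Let $\epsilon_j$ be the value of $\epsilon_G(1)$ for $s_j$.

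Consider the finite game in which an adversary picks $f$, the learner picks a map from samples to hypotheses $h\in\mathcal F_N$, and the learner pays the expectation of
$$\sum_j2^{-j}\,\mathbf 1\{f\in\mathcal T^j\}\,(d(f,h)-\epsilon_j)_+.$$
Our algorithm is an optimal mixed strategy for the learner.

Against any sequence of priors, Lemma 1 provides times $n\in[m-\sqrt m,m]$ with $\kappa_n\to0$. For the Gibbs hypothesis at time $n$, each term of the payment tends to zero in expectation, by Theorem 3 and Lemma 1. By dominated convergence and the minimax theorem, the value $v_N$ of the game tends to zero. So our algorithm has $\mathbf E(d(f,h)-\epsilon_j)_+\le2^jv_N$ for every $f\in\mathcal T^j$.

Given $s$ and $\eta>0$, choose $j$ with $s/\alpha+\eta\le s_j\le s/\alpha+2\eta$. Then $\mathcal T_N\subseteq\mathcal T^j$ for large $N$. Condition (9) is unchanged when $\rho$, $z$ and $s$ are all divided by $\alpha$. Compactness and the continuity of $\Psi$ therefore give $\limsup\epsilon_j\le\epsilon_G(\alpha)$ as $\eta\to0$. This proves:

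**Theorem 5** *There is a randomized algorithm, depending only on the class, the input distribution and the sample size, whose hypothesis $h$ satisfies*
$$\max_{f\in\mathcal T_N}\mathbf{Pr}\big[d(f,h)>\epsilon_G(\alpha)+\tau\big]\to0$$
*for every entropy bound $s$ and every $\tau>0$.*

### 3.3 Comparison with the annealed bound

For $\gamma>\epsilon>0$, write $v=\epsilon/(2\gamma)$. Then
$$\partial_\gamma\Phi=2u(v)-\frac{2v}{1-v}<0,\qquad\partial_\gamma^2\Phi=\frac{2\epsilon^2}{\gamma(2\gamma-\epsilon)^2}>0.\tag{11}$$
Since $\Phi(1/2,\epsilon)=u(\epsilon)$, an admissible pair of mass $a$ and final error $\epsilon$ satisfies
$$z+a\,u(\epsilon)\le s(\epsilon),\qquad\text{strictly if }0<\epsilon<1/2.\tag{12}$$

**Theorem 6**

1. *If $0<\epsilon^*(\alpha)<1/2$, then $\epsilon_G(\alpha)<\epsilon^*(\alpha)$.*
2. *If in addition $s$ is concave and strictly increasing on $[0,1/2]$, then $\epsilon_V(\alpha)<\epsilon^*(\alpha)$.*
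3. *Suppose that $\alpha^*=\sup_{(0,1/2]}s/u$ is finite, and exceeds both the value of $s/u$ at $1/2$ and its upper limit at $0$. Then there is $a<\alpha^*$ such that $\epsilon_V(\alpha)=0$ for all $\alpha>a$, whereas $\epsilon^*(\alpha)>0$ for all $\alpha<\alpha^*$.*

**Proof:** Part 1 follows from (12), because $s(\epsilon^*)=\alpha u(\epsilon^*)$ and the maximum defining $\epsilon_G$ is attained.

In Part 2, $s$ is strictly concave and increasing as a function of $u$. So for some $a>0$,
$$s(\epsilon)-au(\epsilon)\le(\alpha-a)u(\epsilon^*)\quad\text{on }[0,1/2],$$
with equality only at $\epsilon^*$. Setting $\epsilon=0$ shows that $a<\alpha$. By (12), $s_V(a)<(\alpha-a)u(\epsilon^*)$, and we apply (10).

In Part 3, $s(0)=0$, and it suffices to find $a<\alpha^*$ with $s_V(a)=0$. Otherwise there are admissible pairs with $z>0$ and masses increasing to $\alpha^*$. By (12), their final errors stay away from zero. A limiting pair has mass $\alpha^*$ and positive final error, which contradicts (12). □

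## 4 Explicit Scaled Learning Curves

### 4.1 A closed form, and the Ising perceptron

Let $A=\max_{[0,1/2]}s/\log2$, and suppose $\alpha\ge A>0$. At the largest point of the support, (9) gives $\int\gamma\,\rho(d\gamma)\le A/2$. At the smallest point $\epsilon$, Jensen's inequality and (11) then give
$$\int\Phi(\gamma,\epsilon)\rho(d\gamma)\ge\alpha\,\Phi\big(A/(2\alpha),\epsilon\big).$$
We thus recover a competition between two curves, with a larger energy than before.

**Corollary 7** *For $\alpha\ge A$, an admissible pair of mass $\alpha$ and final error $\epsilon$ has $\epsilon\le A/(2\alpha)$ and*
$$z-A\log(1-\alpha\epsilon/A)\le s(\epsilon).$$
*If $s(0)=0$, then $\epsilon_V(\alpha)=\epsilon_G(\alpha)=0$ whenever*
$$\alpha>\sup_{0<\epsilon\le1/2}\frac{A\,(1-e^{-s(\epsilon)/A})}{\epsilon}.\tag{13}$$

For the last assertion, note that the supremum is at least $A$. Any larger mass forces $\epsilon=0$, and hence $z=0$.

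The Ising perceptron with spherically symmetric inputs has $s(\epsilon)=\mathcal H(\sin^2(\pi\epsilon/2))$, where $\mathcal H$ is the binary entropy [4]. Here $A=1$, and sign changes make all targets equivalent. Numerical evaluation of (13) gives $1.365$, with the maximum near $\epsilon=0.235$. The annealed threshold is $1.448$. Using the Gaussian structure, one can locate the Bayes-optimal transition of this particular model near $1.25$ [1]. The value $1.365$ applies to every symmetric class with this entropy bound.

### 4.2 Concave entropy bounds and large-$\alpha$ asymptotics

Suppose that on $[0,1/2]$ the function $s$ is concave and nondecreasing, and has the form $s(\epsilon)=\int\Phi(\gamma,\epsilon)\sigma(d\gamma)$ for a measure $\sigma$ on $(0,\infty)$. Put
$$V(\epsilon)=\int\min(\gamma,\epsilon)\,\sigma(d\gamma).$$

Take an admissible pair with final error $\epsilon>0$. The left side of (9) is convex on each gap of $\operatorname{supp}\rho$ and constant above the support. So (9) holds on all of $[\epsilon,1/2]$. In Appendix A.1 we construct a probability measure $w$ on this interval with
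$$\int\Phi(\gamma,y)\,w(dy)\le\min(\gamma,\epsilon)\log4,\qquad\text{with equality for }\gamma\le1/2.\tag{14}$$
Integrating (9) against $w$ gives the following bound. (If $\epsilon=0$, it follows from $z\le s(0)=0$.)

**Theorem 8** *For such $s$, every admissible pair of mass $\alpha$ and final error $\epsilon$ satisfies $z\le(V(\epsilon)-\alpha\epsilon)\log4$.*

The function $V$ is concave. Suppose that $\hat\epsilon>0$ solves $V(\hat\epsilon)=\alpha\hat\epsilon$, and that $a=V'(\hat\epsilon)$ lies in $(0,\alpha)$. Theorem 8 then gives $s_V(a)\le(\alpha-a)\hat\epsilon\log4$, and
$$\epsilon_G(\alpha)\le\hat\epsilon,\qquad\epsilon_V(\alpha)\le1-4^{-\hat\epsilon}.\tag{15}$$

Our first example is $s=\mathcal H$. For $\epsilon\le1/2$,
$$\int_0^{1/2}\Phi(\gamma,\epsilon)\frac{d\gamma}\gamma=\epsilon\log4+\int_{2\epsilon}^1\log\frac y{y-\epsilon}\,dy=\mathcal H(\epsilon).$$
So $V(\epsilon)=\epsilon(1-\log(2\epsilon))$, and $\hat\epsilon=e^{1-\alpha}/2$ for $\alpha>1$. Maximizing the bound of Theorem 8 over $\epsilon$ gives, for every $\alpha>0$,
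$$s_V(\alpha)\le e^{-\alpha}\log2.\tag{16}$$
This is exact. The class of all functions on $t$ equally likely points obeys $\mathcal H$, and a sample of size $\alpha t$ leaves $(e^{-\alpha}+o(1))t$ labels free.

Our second example is $s(\epsilon)=\epsilon^b$ with $0<b<1$. Expanding the logarithm in (1),
$$\int_0^\infty\Phi(\gamma,\epsilon)\gamma^{b-2}d\gamma=\frac{\epsilon^b}b\sum_{j\ge1}\frac{2^{1-j}}{j-b},\qquad\int_0^\infty\min(\gamma,\epsilon)\gamma^{b-2}d\gamma=\frac{\epsilon^b}{b(1-b)}.$$
Hence (15) holds with
$$\hat\epsilon=(k_b\alpha)^{-1/(1-b)},\qquad k_b=(1-b)\sum_{j\ge1}\frac{2^{1-j}}{j-b}.$$
For instance, $k_{1/2}=\sqrt2\log(1+\sqrt2)$. The leading terms of the bounds for large $\alpha$ are as follows.

| $s(\epsilon)$ | annealed bound | Theorem 4 | Theorem 5 |
|---|---|---|---|
| $\mathcal H(\epsilon)$ | $2.718\,e^{-\alpha}$ | $1.885\,e^{-\alpha}$ | $1.360\,e^{-\alpha}$ |
| $\sqrt\epsilon$ | $\alpha^{-2}$ | $0.893\,\alpha^{-2}$ | $0.644\,\alpha^{-2}$ |

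## 5 Matching Lower Bounds

### 5.1 An exact threshold for perfect generalization

For the following family, Theorem 4 gives the best threshold obtainable from $s$.

**Theorem 9** *Let $s=(\mathcal H-\lambda\log2)_+$ with $0<\lambda<1$. If $\alpha>\log(1/\lambda)$, then $\epsilon_V(\alpha)=\epsilon_G(\alpha)=0$. Conversely, there are symmetric classes obeying $s$ on which every algorithm has expected error at least $(e^{-\alpha}-\lambda)/2-o(1)$ for a uniformly random target. This is positive in the limit when $\alpha<\log(1/\lambda)$.*

**Proof:** Suppose that an admissible pair of mass $a$ has $z>0$ or positive final error. The left side of (9) is then positive throughout the support, so $(\rho,z+\lambda\log2)$ is admissible for $\mathcal H$. By (16), $\lambda\le e^{-a}$. Thus $s_V(a)=\epsilon_G(a)=0$ for $a>\log(1/\lambda)$, which proves the first claim.

For the converse we use a standard random linear code. Let $t=N$, take $N$ equally likely inputs, and let $\mathcal F_N$ be the kernel of a random $\lceil\lambda N\rceil\times N$ binary matrix. The sum in (2) is the same for all targets, and its expectation is at most
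$$1+\sum_{j=1}^N\binom Nj2^{-\lambda N}e^{-Ns(j/N)}\le N+1.$$
Fix a matrix for which the sum is at most $N+1$. With high probability the sample misses $(e^{-\alpha}+o(1))N$ inputs. The version space is then an affine space of dimension at least $(e^{-\alpha}-\lambda-o(1))N$. At least that many labels are fair bits under the posterior. □

For $\lambda=1/2$, the two energies of [4] give the thresholds $0.636$ and $0.752$. The true value is $\log2\approx0.693$, so neither energy gives the right answer in general.

### 5.2 An exact minimax learning curve

For slowly growing entropy bounds, the lower bound energy of [4] turns out to be exact for the best algorithm.

**Theorem 10** *Let $s$ be concave, with $s(\epsilon)/\epsilon^{1/6}$ nonincreasing. Suppose that $\epsilon_0\in(0,1/2]$ solves $s(\epsilon_0)=\alpha\epsilon_0\log4$. For any sequence of classes, some algorithm has expected error at most $\epsilon_0+o(1)$, uniformly on $\mathcal T_N$. For each $\epsilon\in(0,\epsilon_0)$, there are classes with $\mathcal T_N=\mathcal F_N$ on which every algorithm has expected error at least $\epsilon-o(1)$ for some target.*

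**Proof:** The upper bound is proved in Appendix A.2. The lower bound uses one shell of the parity construction of [4].

Let $k=\lfloor ts(\epsilon)/\log2\rfloor$. Spread probability $2\epsilon$ uniformly over $\{0,1\}^k$, and put the rest on one extra point. The class consists of the parities, all set to zero on the extra point. Distinct functions are at distance $\epsilon$, so the sum in (2) is at most $2$.

Since $s(\epsilon)>\alpha\epsilon\log4$, with high probability only $k-\Omega(t)$ examples fall in the cube. A fresh point of the cube then lies outside their span with probability $1-o(1)$. For a uniformly random target, its label is a fair bit. □

## 6 Conclusion

The annealed bound can be attained by a specially placed target. We have shown that under the conditions of Theorem 6 such targets are exponentially rare, and that a well chosen algorithm does better even on them. Three questions remain open.

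- **The optimal curve for every $s$.** Theorem 10 improves on the estimate (15) for power laws with $b\le1/6$. We do not know a single formula covering Theorems 9 and 10.
- **The unrealizable case.** Exchanging the target with a posterior sample requires a correct model of the labels.
- **Infinite classes.** The condition $z\ge0$ comes from counting functions, and would need a substitute.

## A Technical Appendix

### A.1 Construction of the measure in Equation (14)

If $\epsilon=1/2$, take $w=\delta_{1/2}$. Otherwise put $K(\gamma,y)=y^2/(\gamma(2\gamma-y)^2)$. The Volterra equation
$$\omega(\gamma)=K(\gamma,\epsilon)+\int_\epsilon^\gamma K(\gamma,y)\,\omega(y)\,dy,\qquad\epsilon\le\gamma\le1/2,$$
has a positive continuous solution. Indeed, the terms obtained by iterating it are nonnegative, and the $j$th is at most $C^{j+1}/j!$ for a constant $C$.

Let $w_0=\delta_\epsilon+\omega(y)dy$ and $\psi(\gamma)=\int\Phi(\gamma,y)w_0(dy)$. By (11), $\partial_\gamma\Phi(\gamma,y)$ drops from $\log4$ to $\log4-2$ at $\gamma=y$, and has derivative $2K(\gamma,y)$ afterwards. So on $(\epsilon,1/2)$,
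$$\psi''(\gamma)=2K(\gamma,\epsilon)+2\int_\epsilon^\gamma K(\gamma,y)\omega(y)\,dy-2\omega(\gamma)=0.$$
Thus $\psi$ is affine there. Its slope is negative, as one sees from (11) on letting $\gamma\uparrow1/2$.

Since $\Phi(\gamma,1/2)=\gamma\log4$ on this interval, adding a positive multiple of $\delta_{1/2}$ to $w_0$ cancels the slope. Normalize the result to a probability measure $w$. Then $\int\Phi(\gamma,y)w(dy)$ equals $\gamma\log4$ for $\gamma\le\epsilon$, is constant on $[\epsilon,1/2]$, and decreases afterwards by (11). This is (14).

### A.2 The upper bound in Theorem 10

By the minimax theorem, it suffices to bound the expected Gibbs error for every sequence of priors on $\mathcal T_N$. We do so by estimating the information that a hypothesis carries about the sample, in the spirit of [18].

Discarding one example if necessary, write $m=2n$. Let $\bar\gamma_i=\mathbf E\gamma_i$. Then $\bar\gamma_i/2=\mathbf E\,\mathbf E_x(M_i-f)^2$ is the least mean squared error attainable from $i$ examples. In particular, $\bar\gamma_i$ is nonincreasing, and $\Delta=\bar\gamma_n-\bar\gamma_m\ge0$.

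Let $a$ be the right derivative of $s$ at $\epsilon_0$. Our hypothesis gives $a\le s(\epsilon_0)/(6\epsilon_0)=\alpha(\log2)/3$. Let $g$ be a Gibbs hypothesis at time $n$, and write $H$ and $I$ for Shannon entropy and mutual information. Nonnegativity of relative entropy, (2), and the concavity of $s$ give
$$H(g\mid f)\le t\,\mathbf Es(d(f,g))+\log r(N)\le t\big[\alpha\epsilon_0\log4+a(\bar\gamma_n-\epsilon_0)\big]+o(t).\tag{17}$$
On the other hand, the chain rule gives
$$H(g\mid f)=\mathbf E\Lambda_n(f)+\sum_{i<n}I(g;x_{i+1}\mid f,S_i).\tag{18}$$
By (3) and the identity in (7), the first term is at least $n\bar\gamma_m\log4$.

Put $p_i(x)=\mathbf{Pr}[g(x)\ne f(x)\mid f,S_i]$ and $P_i=\mathbf E\,\mathbf E_xp_i^2$. Observing $x_{i+1}=x$ confines $g$ to a set whose previous probability was $1-p_i(x)$. So the $i$th information term is at least $\mathbf E\,\mathbf E_xu(p_i)$. Bounding the convex function $u(p)/p$ by its tangent at $1/2$, we obtain
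$$I(g;x_{i+1}\mid f,S_i)\ge(4\log2-2)\,\bar\gamma_n+4(1-\log2)\,P_i.\tag{19}$$

To bound $P_i$, we average over subsamples. For each choice of $n-i$ of the last $m-i$ examples, compute the posterior mean of $f(x)$ from these and $S_i$. Let $U(x)$ be the average of these means. Given $(f,S_i)$, it is a U-statistic whose bias has magnitude $p_i(x)$. A U-statistic of order $k$ in $\ell$ independent, identically distributed observations has variance at most $k/\ell$ times that of its kernel [5]. Therefore
$$\frac{\bar\gamma_m}2\le\mathbf E\,\mathbf E_x(U-f)^2\le P_i+\frac{n-i}{m-i}\Big(\frac{\bar\gamma_n}2-P_i\Big),$$
which rearranges to $2P_i\ge\bar\gamma_m-(1-i/n)\Delta$.

Substituting in (19) and summing in (18),
$$H(g\mid f)\ge m\bar\gamma_m\log4+\beta m\Delta-O(1),\qquad\beta=\frac{5\log2-3}2.$$
Here $\beta>0.232>(\log2)/3$, so $\alpha\beta>a$. Comparison with (17) gives
$$(\alpha\log4-a)(\bar\gamma_m-\epsilon_0)\le(a-\alpha\beta)\Delta+o(1)\le o(1).$$
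Hence $\bar\gamma_m\le\epsilon_0+o(1)$, as required. □
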